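# Optimal Last-Iterate Learning in Monotone Games with Relative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in a game differs from computing an equilibrium offline in two ways: (1) the players must play every point at which they want feedback, and (2) the feedback is noisy. With exact gradients, play in a smooth monotone game can approach equilibrium at the optimal rate $1/t$. We ask whether this rate survives *relative noise*, meaning unbiased errors of size $\sigma$ times the current equilibrium residual. Known bounds on the residual in this model are of order $t^{-1/2}$ and hold on average over time. We introduce `AnchorBank`, a deterministic, uncoupled rule that adds proximal terms at many time scales to the optimistic gradient method. Its root-mean-square residual is $O((1+\sigma^2)/t)$ at every round, for every $\sigma$, with no logarithmic factors. Each player also has bounded expected regret. We prove a matching lower bound for all randomized algorithms, and determine the optimal dependence on $\sigma$ under a moment bound of any order $p>1$.

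## 1 Introduction

Monotone games are a standard model for multi-agent learning. They include convex-concave zero-sum games and games with a convex potential. Because the players incur the cost of what they actually play, a central question is how quickly the *last iterate* approaches equilibrium.

With exact gradients, the answer is known. Methods that pull the iterate toward a fixed *anchor* reduce the equilibrium residual at the optimal rate $1/t$ (Yoon & Ryu, 2021; Cai & Zheng, 2023). Additive noise rules this rate out, since estimating a mean already costs $t^{-1/2}$.

Relative noise (Polyak, 1987) lies between these cases. Its size is proportional to the signal, as with stochastically rounded gradients, unbiased compression and randomly lost feedback. Players can achieve constant regret under such noise (Hsieh et al., 2022). To our knowledge, it has remained open whether the $1/t$ last-iterate rate is attainable at a fixed noise level, even in unconstrained cocoercive games.

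We show that it is attainable in all smooth monotone games. The key observation concerns how errors accumulate and decay. Over $h$ steps, unbiased errors move a monotone system about $\sqrt h$ error-lengths from its noiseless path. A proximal term centered on a suitable moving average damps the effect of this displacement on the residual by a factor of almost $h$. One such term at every dyadic time scale therefore makes the effects of past errors summable.

Section 2 reviews earlier work, and Section 3 describes `AnchorBank`. Section 4 states its guarantees, and Section 5 gives the matching lower bound. All proofs are in Appendix A.

## 2 Background and Related Work

With exact feedback, the extragradient and optimistic gradient methods have last-iterate rate $t^{-1/2}$ (Golowich et al., 2020; Cai, Oikonomou & Zheng, 2022). Anchoring in the style of Halpern (1967) improves this to $1/t$ (Diakonikolas, 2020, up to a logarithm; Yoon & Ryu, 2021; Lee & Kim, 2021). Cai & Zheng (2023) attain that rate with a no-regret rule in constrained games.

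The closest works study a fixed level of relative noise:

| Work | Problem class | Guarantee |
|---|---|---|
| Lin et al. (2020) | cocoercive, unconstrained | time-averaged residual of order $t^{-1/2}$ |
| Antonakopoulos et al. (2021) | cocoercive | gap $O(1/t)$ for the averaged iterate |
| Hsieh et al. (2022) | variationally stable, unconstrained | time-averaged residual $O(t^{-1/2})$, constant regret, last-iterate convergence without a rate |
| This paper | monotone, with or without constraints | residual $O(1/t)$ at every round, constant regret |

Lin et al. also give last-iterate rates when the noise level tends to zero. These three works include adaptive methods, whereas ours uses upper bounds on the Lipschitz constant and the noise level.

Stochastic anchoring has mostly been studied with additive noise, or with oracles that evaluate one sample at several points. Chen & Luo (2024) obtain near-optimal complexity for a designated output under bounded variance. Kim & Alacaoglu (2026) prove anytime last-iterate rates of $t^{-1/4}$ with one call per iteration and $t^{-1/2}$ with a multi-point oracle. See also Sohrabi et al. (2026) and Yoon & Loizou (2026). Tran-Dinh & Luo (2023) accelerate random block-coordinate updates for cocoercive equations, a structured case of relative noise. We assume no relation between the errors at different points beyond conditional unbiasedness.

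In minimization, relative noise is known as the strong growth condition, and acceleration survives it (Vaswani et al., 2019). That argument uses the decrease of an objective function, which a general game lacks. Appendix B describes the origins of our techniques.

## 3 Learning in Games: Methods

Player $i$ chooses $x^i$ from a closed convex subset $X^i$ of a Euclidean space. Its loss $\ell_i(x)$ is convex and differentiable in $x^i$. Write $X=\prod_iX^i$ and $F(x)=(\nabla_{x^i}\ell_i(x))_i$. We assume that $F$ is monotone and $L$-Lipschitz on $X$:
$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad |F(x)-F(x')|\le L|x-x'|.$$

**Definition 1 (Residual).** The residual of $x\in X$ is $r(x)=\min_{c\in N_X(x)}|F(x)+c|$, where $N_X$ is the normal cone.

Nash equilibria are the zeros of $r$, and we assume that one, $x^*$, exists. Without constraints, $r(x)=|F(x)|$. A player deviating to $u$ gains at most $r(x)|x^i-u|$.

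In round $t=1,2,\dots$, the players choose $x_t\in X$. Each then sees only its own block of $F(x_t)+\zeta_t$, where $\zeta_t$ is noise.

### 3.1 Optimistic Gradient and Anchoring

Let $g_k$ estimate $F(y_k)$. The optimistic gradient method, in the form of Malitsky & Tam (2020), is
$$y_k=\Pi_X\big(y_{k-1}-\eta(2g_{k-1}-g_{k-2})\big).$$
Anchored methods add a pull of strength about $1/k$ toward $y_0$. Their usual potential has leading term $k^2|F(y_k)|^2$, and relative noise adds a fixed fraction of this term to the bound at each step. Batches growing about linearly in $k$ compensate, but they turn the rate $1/k$ into roughly $t^{-1/2}$.

### 3.2 Proposed Method: `AnchorBank`

**Batches of fixed length.** The players repeat each action for $b$ rounds and average the feedback. The length $b$ does not change over time.

**A bank of proximal terms.** Each player keeps moving averages $a_0,a_1,\dots$ of its own actions and is pulled toward all of them. Anchor $a_0$ has memory proportional to the elapsed time and produces the $1/t$ rate. Anchor $a_j$, for $j\ge1$, has memory about $2^j$ and damps noise.

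> **Algorithm 1: `AnchorBank`**
>
> **Input:** $y_0\in X$, step size $\eta$, batch length $b$.
>
> Set $K=3200$, $m_0=1$, and $m_j=1/(j(j+1))$ for $j\ge1$. Set every $a_j=y_0$.
>
> Play $y_0$ for $b$ rounds. Let $g_0$ be the average feedback, and set $g_{-1}=g_0$.
>
> **For** epochs $n=1,2,\dots$, set
> $$\theta_0=K2^{-n},\qquad \theta_j=2^{-j}\ \ (1\le j\le n),\qquad\theta_j=0\ \ (j>n),$$
> and **for** steps $k=2^n-1,\dots,2^{n+1}-2$:
>
> 1. Compute
> $$y_k=\arg\min_{y\in X}\ \eta\langle 2g_{k-1}-g_{k-2},y\rangle+\frac12|y-y_{k-1}|^2+\sum_j\frac{m_j\theta_j}{2(1+\theta_j)}|y-a_j|^2.$$
> 2. Replace each $a_j$ by $(a_j+\theta_jy_k)/(1+\theta_j)$.
> 3. Play $y_k$ for $b$ rounds, and let $g_k$ be the average feedback.

Step 1 is a single Euclidean projection, and it separates across players. Each player stores $O(\log t)$ vectors. The players share $\eta$ and $b$, but need no communication, shared randomness or time horizon.

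## 4 `AnchorBank`: Convergence Analysis

We first state the noise model and then give the guarantees.

### 4.1 Relative noise

**Assumption 1 (Relative noise).** For some $p\in(1,\infty)$ and $\sigma\ge0$, conditionally on the past and on $x_t$,
$$\mathbb E[\zeta_t]=0,\qquad \mathbb E|\zeta_t|^p\le\sigma^p\,r(x_t)^p.$$

The standard model has $p=2$ and no constraints. Taking $p<2$ allows infinite variance. The noise may depend on the history and may be correlated across players.

With constraints, noise has to be measured against $r(x)$. A bound in terms of $|F(x)|$ would permit additive noise, since one could add a player with a single action and a constant nonzero gradient.

Throughout, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and
$$q=\min\{p,2\},\qquad\kappa=\max\{2,p-1\},\qquad\rho=1+\sigma^{q/(q-1)},\qquad D=|y_0-x^*|.$$
In particular, $\rho=1+\sigma^2$ for all $p\ge2$.

### 4.2 `AnchorBank` Analysis

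**Theorem 2 (Last-iterate rate).** For every $p>1$ there are constants $\alpha\in(0,1)$ and $C_p$, depending only on $p$, with the following property. Under Assumption 1, Algorithm 1 with
$$\eta=\alpha/L,\qquad b=\max\big\{1,\lceil(2\kappa\sigma/\alpha)^{q/(q-1)}\rceil\big\}$$
satisfies, at every round $t\ge1$,
$$\|r(x_t)\|_p\le C_p\,\rho\,\frac{LD+r(y_0)}{t}.$$

Without constraints, $r(y_0)\le LD$, so the bound is $O(\rho LD/t)$.

The proof is in Appendices A.1–A.4. It treats the action and the anchors as one inexact proximal point iteration in a larger space. We compare the true iterate with exact iterations started at geometrically spaced earlier times, using a different anchor for each comparison. The explicit choice of $\alpha$ in the proof is extremely small, and we have not optimized constants.

**Corollary 3 (Almost sure rate).** In the setting of Theorem 2, $r(x_t)=o(t^{-1+1/p}\log t)$ almost surely.

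The method also retains the constant regret known for slower methods.

**Corollary 4 (Constant regret).** In the setting of Theorem 2, let $p\ge2$. There is a constant $C_p'$ such that, for every player $i$, action $u\in X^i$ and horizon $T$,
$$\mathbb E\sum_{t\le T}\big[\ell_i(x_t)-\ell_i(u,x_t^{-i})\big]\le C_p'\,(1+\sigma^2)L\Big(|y_0^i-u|^2+\big(D+r(y_0)/L\big)^2\Big).$$

**Remark 5 (Sampling devices).** Suppose an unconstrained game has $F=\mathbb E_cF_c$, where device $c$ holds $F_c$. Suppose also that $\mathbb E_c|F_c(x)|^2\le B^2|F(x)|^2$ everywhere, the operator form of the dissimilarity condition of Li et al. (2020). Averaging $S$ independently sampled devices gives $\sigma^2=(B^2-1)/S$. The root-mean-square residual is then at most $\epsilon$ at every round after the first $O\big((1+(B^2-1)/S)LD/\epsilon\big)$. The individual $F_c$ need not be monotone.

## 5 A Matching Lower Bound

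Theorem 2 is optimal in both $t$ and $\sigma$. This holds even among centralized algorithms that may query anywhere and are judged only on their final output.

**Theorem 6 (Lower bound).** For every $p>1$ there is $c_p>0$ such that the following holds. Let $\sigma\ge0$, $L,D>0$ and $T\ge1$. In sufficiently high dimension, consider any randomized algorithm that makes $T$ queries, sees the entire feedback, and outputs $\hat x$. There is an unconstrained monotone game with $L$-Lipschitz $F$, an equilibrium of norm at most $D$, and noise satisfying Assumption 1, for which
$$\Pr\Big[\,|F(\hat x)|\ge c_p\,LD\min\{1,\rho/T\}\Big]\ge\tfrac12.$$
The game can be taken to be cocoercive. For $p\ge2$ and $\sigma\ge2$, the noise can be taken to be Gaussian.

In the hard game, each player follows its predecessor along a hidden direction. For $p<2$, random erasures delay the discovery of these directions. Erasures are too heavy-tailed to give the sharp bound for $p>2$. There we show that Gaussian noise limits progress to $O(1/\sigma^2)$ players per query. The proof is in Appendix A.6.

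## 6 Conclusion

Relative noise of any fixed size preserves the $1/t$ last-iterate rate of monotone games. It multiplies the required number of rounds by $\Theta(1+\sigma^2)$ under a moment bound of order $p\ge2$, and by $\Theta(1+\sigma^{p/(p-1)})$ for $1<p<2$. Our guarantees assume that all players follow the rule and know bounds on $L$ and $\sigma$. We leave open adaptation to unknown parameters, and simultaneous regret guarantees against arbitrary opponents.

## A Complete Proofs

### A.1 The lifted iteration

We use a standard martingale inequality. If $U,Y\in L^p$ are Hilbert-valued and $\mathbb E[Y\mid U]=0$, then
$$\|U+Y\|_p^q\le\|U\|_p^q+\kappa\|Y\|_p^q.\tag{1}$$
For $p\le2$, take expectations in $|u+y|^p\le|u|^p+p|u|^{p-2}\langle u,y\rangle+2|y|^p$. For $p>2$, let $\phi(s)=\mathbb E|U+sY|^p$. The case $U=0$ is trivial, and otherwise $\phi\ge\phi(0)>0$ and $\phi'(0)=0$. Hölder's inequality gives $\phi''\le p(p-1)\phi^{1-2/p}\|Y\|_p^2$. Thus $(\phi^{2/p})''\le2(p-1)\|Y\|_p^2$, which implies (1).

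**The space.** We work with vectors $\mathbf y=(y;a_0,a_1,\dots)$ under the Hilbert norm
$$|\mathbf y|^2=|y|^2+\sum_jm_j|a_j|^2.$$
An action-space vector $v$ is identified with $(v;0,0,\dots)$. Since $\sum_jm_j=2$, the triangle and Cauchy–Schwarz inequalities give
$$\sum_jm_j|a_j-y|^2\le3|\mathbf y|^2.\tag{2}$$

**The operator.** For the rates $\theta_j$ of a given epoch, define
$$P\mathbf y=\Big(\sum_jm_j\theta_j(y-a_j);\ \big(\theta_j(a_j-y)\big)_j\Big),\qquad M\mathbf y=\eta F(y)+N_X(y)+P\mathbf y.$$
The map $P$ is bounded and self-adjoint, with quadratic form $Q(\mathbf y)=\sum_jm_j\theta_j|y-a_j|^2$. Hence
$$\langle\mathbf v-\mathbf v',\mathbf y-\mathbf y'\rangle\ge Q(\mathbf y-\mathbf y')\qquad(\mathbf v\in M\mathbf y,\ \mathbf v'\in M\mathbf y').\tag{3}$$

A continuous monotone map on $X$ plus $N_X$ is maximal monotone, and adding a continuous, everywhere defined monotone map preserves maximality (Rockafellar, 1970). So $J=(I+M)^{-1}$ is everywhere defined, and both $J$ and $I-J$ are nonexpansive.

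Let $R(\mathbf y)=\min\{|\mathbf v|:\mathbf v\in M\mathbf y\}$. We write $P_n$ and $R_n$ when the epoch matters. The point $\mathbf y^*=(x^*;x^*,x^*,\dots)$ satisfies $P\mathbf y^*=0$ and $R(\mathbf y^*)=0$ in every epoch.

If $(v;v_0,v_1,\dots)\in M\mathbf y$, then $v+\sum_jm_jv_j\in\eta F(y)+N_X(y)$. By Cauchy–Schwarz,
$$\eta\,r(y)\le\sqrt3\,R(\mathbf y)\le 2R(\mathbf y).\tag{4}$$

**The recursion.** Let $\mathbf y_k$ consist of $y_k$ and the anchors after step $k$. Define
$$\xi_k=\eta\big(g_k-F(y_k)\big),\qquad e_k=\eta\big(F(y_k)-g_{k-1}\big),\qquad\mathbf z_k=\mathbf y_k-e_k-\xi_k.$$
Thus $e_0=-\xi_0$ and $\mathbf z_0=\mathbf y_0$. The optimality condition of step 1, together with step 2, says that for some $c_k\in N_X(y_k)$,
$$\mathbf y_k=\mathbf y_{k-1}-\eta(2g_{k-1}-g_{k-2})-c_k-P\mathbf y_k.$$
Put $\mathbf v_k=\eta F(y_k)+c_k+P\mathbf y_k\in M\mathbf y_k$. For $k\ge1$ we obtain
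$$\mathbf y_k=\mathbf z_{k-1}-\mathbf v_k+e_k,\qquad\mathbf z_k=\mathbf z_{k-1}-\mathbf v_k-\xi_k.\tag{5}$$

Let $\mathcal F_k$ be the history through batch $k$. For $k\ge1$, the vectors $\mathbf y_k,\mathbf v_k,e_k$ are $\mathcal F_{k-1}$-measurable, and $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$. Apply (1) within a batch, then use the choice of $b$ and (4). For every $k\ge0$ and every $n$,
$$\|\xi_k\|_p\le\kappa^{1/q}b^{1/q-1}\sigma\eta\,\|r(y_k)\|_p\le\alpha\|R_n(\mathbf y_k)\|_p.\tag{6}$$

### A.2 Tracking and damping

The first lemma compares the algorithm with the exact iteration.

**Lemma 7 (Tracking).** If $\mathbf w\in L^p$ is $\mathcal F_{k-1}$-measurable and $J$ is the resolvent for step $k$, then
$$\|\mathbf z_k-J\mathbf w\|_p^q\le\|\mathbf z_{k-1}-\mathbf w\|_p^q+\|e_k\|_p^q+\kappa\|\xi_k\|_p^q.$$

*Proof.* Put $\mathbf u=\mathbf z_{k-1}-\mathbf w$ and $\mathbf d=\mathbf v_k-(\mathbf w-J\mathbf w)$. By (5), $\mathbf y_k-J\mathbf w=\mathbf u-\mathbf d+e_k$. Monotonicity gives $\langle\mathbf d,\mathbf u-\mathbf d+e_k\rangle\ge0$, so
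$$|\mathbf u-\mathbf d|^2\le|\mathbf u|^2-|\mathbf d|^2+2\langle\mathbf d,e_k\rangle\le|\mathbf u|^2+|e_k|^2.$$
As $q\le2$, this implies $|\mathbf u-\mathbf d|^q\le|\mathbf u|^q+|e_k|^q$. Take norms in $L^{p/q}$, and then apply (1) to $\mathbf z_k-J\mathbf w=(\mathbf u-\mathbf d)-\xi_k$. ∎

The second lemma is deterministic. It bounds the effect of a displacement on the residual $h$ steps later.

**Lemma 8 (Damping).** Fix an epoch, and let $\mathbf w,\mathbf w'$ have action components in $X$. Then
$$R(J\mathbf w)\le|\mathbf w-J\mathbf w|\le R(\mathbf w).\tag{7}$$
Moreover, for every integer $h\ge1$ and every $j$ with $\theta_j>0$,
$$R(J^h\mathbf w)\le R(\mathbf w')+\frac5{\sqrt{m_j}}\left(\theta_j|\mathbf w-\mathbf w'|+\frac{R(\mathbf w)+R(\mathbf w')}{\sqrt{\theta_jh}}\right).\tag{8}$$

*Proof.* Let $\mathbf g_0$ be the element of $M\mathbf w$ of least norm. For $i\ge1$, let $\mathbf g_i=J^{i-1}\mathbf w-J^i\mathbf w\in M(J^i\mathbf w)$. By (3), $\langle\mathbf g_i-\mathbf g_{i-1},-\mathbf g_i\rangle\ge Q(\mathbf g_i)$, so
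$$|\mathbf g_i|^2+2Q(\mathbf g_i)\le|\mathbf g_{i-1}|^2.$$
This proves (7).

Define $\mathbf g_i'$ in the same way from $\mathbf w'$, and sum the last inequality for both sequences. For some $1\le i\le h$, the vector $\mathbf d=\mathbf g_i-\mathbf g_i'$ satisfies
$$Q(\mathbf d)\le2Q(\mathbf g_i)+2Q(\mathbf g'_i)\le\big(R(\mathbf w)+R(\mathbf w')\big)^2/h.$$
Write $\mathbf d=(d;d_0,d_1,\dots)$ and $J^i\mathbf w-J^i\mathbf w'=(u;u_0,u_1,\dots)$. The anchor components of $M$ give $d_l=\theta_l(u_l-u)$. Set
$$S_1=\sqrt3\,\theta_j|\mathbf w-\mathbf w'|,\qquad S_2=\sqrt{Q(\mathbf d)/\theta_j}.$$
By (2), nonexpansiveness of $J$, and the definition of $Q$,
$$\sum_{l:\,\theta_l\le\theta_j}m_l|d_l|^2\le S_1^2,\qquad\sum_{l:\,\theta_l\ge\theta_j}m_l|d_l-d|^2\le S_2^2.$$
The index $j$ occurs in both sums, so $|d|\le(S_1+S_2)/\sqrt{m_j}$. Splitting $d_l=d+(d_l-d)$ whenever $\theta_l>\theta_j$ gives
$$|\mathbf d|\le\sqrt3|d|+S_1+S_2\le(1+\sqrt3)(S_1+S_2)/\sqrt{m_j}.$$
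Finally, $R(J^h\mathbf w)\le|\mathbf g_i|\le R(\mathbf w')+|\mathbf d|$, and $\sqrt3(1+\sqrt3)<5$. ∎

### A.3 One epoch

We now fix the constants. Let $\omega=(1-1/q)/4$. Choose an integer $s_0\ge1$ with
$$\sum_{s\ge s_0}20(s+1)2^{-\omega s}\le\frac1{32},$$
and put $h_0=2^{s_0}$. Choose $\alpha>0$ so that
$$\beta:=13\kappa\alpha\le\frac1{128h_0},\qquad168K\alpha\Big(4+\frac{9+\kappa}{2^{q-1}-1}\Big)\le1.\tag{9}$$
These choices depend only on $p$. They imply $\alpha\le1/10$ and $10\alpha\le\beta\le1/6$.

**Lemma 9 (One epoch).** Fix epoch $n$. Renumber its steps as $1,\dots,2^n$, so that index $0$ denotes its starting state. Suppose that $\|R(\mathbf y_0)\|_p\le V/2$ and $\|e_0\|_p\le6\alpha V$. Then, for $1\le k\le2^n$,
$$\|R(\mathbf y_k)\|_p\le\|R(J^{\lfloor k/2\rfloor}\mathbf y_0)\|_p+\frac V{16}\le V,\qquad\|e_k\|_p\le3\alpha V,\qquad\|\xi_k\|_p\le\alpha V.$$

*Proof.* We use induction on $k$. For $0\le i<k$, the hypotheses and (6) give
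$$\|R(\mathbf y_i)\|_p\le V,\qquad\|e_i\|_p\le6\alpha V,\qquad\|\xi_i\|_p\le\alpha V.$$

*Step 1: the current errors.* Put $f=e_k-e_{k-1}-\xi_{k-1}$. By (5),
$$\mathbf y_k=J(\mathbf y_{k-1}+f),\qquad\mathbf v_k=(I-J)(\mathbf y_{k-1}+f).$$
Nonexpansiveness and (7) give $|\mathbf y_k-\mathbf y_{k-1}|\le R(\mathbf y_{k-1})+|f|$. They also give, for every $\mathbf w$ in the domain of $M$,
$$R(\mathbf y_k)\le R(\mathbf w)+|\mathbf y_{k-1}-\mathbf w|+|f|.\tag{10}$$
Since $\eta L=\alpha$, we have $|e_k|\le\alpha|\mathbf y_k-\mathbf y_{k-1}|+|\xi_{k-1}|$. Therefore
$$(1-\alpha)|e_k|\le\alpha R(\mathbf y_{k-1})+\alpha|e_{k-1}|+(1+\alpha)|\xi_{k-1}|.$$
It follows that $\|e_k\|_p\le\alpha V(2+7\alpha)/(1-\alpha)\le3\alpha V$ and $\|f\|_p\le10\alpha V$. Taking $\mathbf w=\mathbf y_{k-1}$ in (10) gives the preliminary bound $\|R(\mathbf y_k)\|_p\le2V$. Hence $\|\xi_k\|_p\le2\alpha V$.

*Step 2: tracking over a window.* Let $0\le i<i+h\le k$. Apply Lemma 7 successively with $\mathbf w=\mathbf y_i,J\mathbf y_i,\dots,J^{h-1}\mathbf y_i$. At both ends of the window, $\|\mathbf y-\mathbf z\|_p\le8\alpha V$. Thus
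$$\|\mathbf y_{i+h}-J^h\mathbf y_i\|_p\le\alpha V\Big[8+\big(8^q+h(6^q+\kappa2^q)\big)^{1/q}\Big]\le\beta Vh^{1/q}.\tag{11}$$
If $k<4h_0$, use (10) with $\mathbf w=J^{k-1}\mathbf y_0$. The error terms total at most $4h_0\beta V\le V/32$ in $L^p$. Since $k-1\ge\lfloor k/2\rfloor$, the first claimed inequality follows from (7).

*Step 3: summing over time scales.* Suppose $k\ge4h_0$, and let $H$ be the largest power of two with $4H\le k$. Define
$$\mathbf w^{(h)}=J^h\mathbf y_{k-2h}\quad(h=h_0,2h_0,\dots,H),\qquad\mathbf w^{(2H)}=J^{k-2H}\mathbf y_0.$$
We have $k/2\le k-2H<6H$. For each $h=2^s$ between $h_0$ and $H$, (11) and (7) give
$$\|\mathbf y_{k-2h}-\mathbf w^{(2h)}\|_p\le6\beta Vh^{1/q},\qquad\|R(\mathbf y_{k-2h})\|_p\le V,\qquad\|R(\mathbf w^{(2h)})\|_p\le V.$$

Apply (8) to this pair with $j=\lceil(1-2\omega)s\rceil$. This anchor is active because $1\le j\le s\le n$. It satisfies
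$$m_j^{-1/2}\le s+1,\qquad\theta_jh^{1/q}\le h^{-2\omega},\qquad\theta_jh\ge h^{2\omega}/2.$$
Consequently,
$$\|R(\mathbf w^{(h)})\|_p-\|R(\mathbf w^{(2h)})\|_p\le5(s+1)\big(6\beta h^{-2\omega}+2\sqrt2\,h^{-\omega}\big)V\le20(s+1)2^{-\omega s}V.$$
Summing over $s$ and using (7) yields
$$\|R(\mathbf w^{(h_0)})\|_p\le\|R(J^{\lfloor k/2\rfloor}\mathbf y_0)\|_p+V/32.$$

Now use (10) with $\mathbf w=J^{2h_0-1}\mathbf y_{k-2h_0}$. Here $R(\mathbf w)\le R(\mathbf w^{(h_0)})$, and by (11) the error terms total at most $2h_0\beta V\le V/32$ in $L^p$. This proves the first claimed inequality.

In both cases, (7) bounds its right side by $V/2+V/16\le V$. Then (6) gives $\|\xi_k\|_p\le\alpha V$. ∎

### A.4 Proof of Theorem 2

We return to the original step indices. Put
$$\Delta=D+\eta\,r(y_0),\qquad A=168K\Delta,\qquad V_n=A2^{-n},\qquad k_n=2^n-2.$$
Epoch $n$ starts from $\mathbf y_{k_n}$. We prove by induction that
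$$\|R_n(\mathbf y_{k_n})\|_p\le V_n/2,\qquad\|e_{k_n}\|_p\le6\alpha V_n,\qquad\|\mathbf y_{k_n}-\mathbf y^*\|_p\le3\Delta.\tag{12}$$
For $n=1$, this follows from $R_1(\mathbf y_0)=\eta r(y_0)$, $e_0=-\xi_0$, (6), and $|\mathbf y_0-\mathbf y^*|=\sqrt3D$.

Assume (12) through epoch $n$, so that Lemma 9 applies to all these epochs. Let $k=k_{n+1}$. The lemma gives $\|e_k\|_p\le3\alpha V_n=6\alpha V_{n+1}$.

*Distance.* Every epoch's resolvent fixes $\mathbf y^*$. Lemma 7 therefore gives
$$\|\mathbf z_k-\mathbf y^*\|_p^q\le(\sqrt3D)^q+(9+\kappa)\sum_{l\ge1}2^l(\alpha V_l)^q=(\sqrt3D)^q+\frac{9+\kappa}{2^{q-1}-1}(\alpha A)^q.$$
Take $q$-th roots and add $\|\mathbf y_k-\mathbf z_k\|_p\le4\alpha A$. By (9),
$$\|\mathbf y_k-\mathbf y^*\|_p\le\sqrt3D+\Delta\le3\Delta.$$

*Residual.* Apply (8) with $\mathbf w=\mathbf y_{k_n}$, $\mathbf w'=\mathbf y^*$, $j=0$ and $h=2^{n-1}$. Here $\theta_0h=K/2=1600$, so
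$$\|R_n(J^h\mathbf y_{k_n})\|_p\le15K\Delta2^{-n}+V_n/16.$$
Lemma 9 then gives $\|R_n(\mathbf y_k)\|_p\le15K\Delta2^{-n}+V_n/8$.

Between epochs, each $\theta_j$ changes by at most $K2^{-n-1}$. By (2), the self-adjoint map $P_{n+1}-P_n$ has norm at most $3K2^{-n-1}$. It vanishes at $\mathbf y^*$, so the change of epoch adds at most $6K\Delta2^{-n}$ to the residual in $L^p$. Thus
$$\|R_{n+1}(\mathbf y_k)\|_p\le21K\Delta2^{-n}+V_n/8=V_{n+1}/2.$$
This completes the induction.

A round $t$ in epoch $n$ satisfies $t\le2^{n+1}b$. By (4) and Lemma 9,
$$\|r(x_t)\|_p\le\frac{2V_n}\eta\le\frac{672Kb\,\big(LD/\alpha+r(y_0)\big)}t.$$
In the initial batch, $r(x_t)=r(y_0)\le b\,r(y_0)/t$. Finally, $b\le(2\kappa/\alpha)^{q/(q-1)}\rho$. ∎

### A.5 Proofs of Corollaries 3 and 4

*Corollary 3.* By Theorem 2, $\sum_{t\ge2}\mathbb E\big(t^{1-1/p}r(x_t)/\log t\big)^p$ is at most a constant times $\sum_{t\ge2}1/(t\log^pt)$, which is finite. So $t^{1-1/p}r(x_t)/\log t\to0$ almost surely. ∎

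*Corollary 4.* Restrict all vectors to player $i$'s coordinates, and let $\mathbf u=(u;u,u,\dots)$. Both $P$ and $N_X$ separate across players, so $\langle c_k+P\mathbf y_k,\mathbf y_k-\mathbf u\rangle\ge0$. By (5), $\mathbf z_{k-1}-\mathbf z_k=\eta g_k+c_k+P\mathbf y_k$. Hence, for $k\ge1$,
$$2\eta\langle g_k,y_k-u\rangle\le2\langle\mathbf z_{k-1}-\mathbf z_k,\mathbf y_k-\mathbf u\rangle\le|\mathbf z_{k-1}-\mathbf u|^2-|\mathbf z_k-\mathbf u|^2+|e_k+\xi_k|^2.$$
Lemma 9 and (9) give
$$\sum_{k\ge1}\mathbb E|e_k+\xi_k|^2\le\sum_{n\ge1}2^n(4\alpha V_n)^2=16\alpha^2A^2\le\Delta^2.$$
For the initial batch, $\eta\langle F^i(y_0),y_0^i-u\rangle\le\Delta|y_0^i-u|$. Summing and using unbiasedness, for every $k'\ge0$,
$$\mathbb E\sum_{k=0}^{k'}\langle F^i(y_k),y_k^i-u\rangle\le\big(2|y_0^i-u|^2+\Delta^2\big)/\eta.$$
Multiply by $b$. A sum ending inside a batch is a convex combination of two sums ending at batch boundaries, so it obeys the same bound. Convexity of $\ell_i$ in $x^i$ finishes the proof. ∎

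### A.6 Proof of Theorem 6

**The game.** There are $N$ players, each acting in $\mathbb R^d$. We choose $N$ below and then take $d$ large, independently of the algorithm. Let $\varepsilon=1/(4N)$ and $\gamma=(1-\varepsilon)^2$. Draw independent uniform unit vectors $\nu_1,\dots,\nu_N$, and define
$$s_0=1,\qquad s_i=(1-\varepsilon)\big(\langle x^i,\nu_i\rangle-\varepsilon|x^i|\big)_+,\qquad\ell_i(x)=\tfrac12|x^i-s_{i-1}\nu_i|^2.$$
Then $F^i(x)=x^i-s_{i-1}\nu_i$. Each $s_i$ is a 1-Lipschitz function of $x^i$, so $I-F$ is nonexpansive. Hence $F$ is cocoercive, monotone and 2-Lipschitz. The equilibrium $x^i=\gamma^{i-1}\nu_i$ has norm at most $\sqrt N$.

Fix the algorithm's random seed, and regard its output as query $T+1$. Let $W_i$ be the span of the $i$-th blocks of all queries and responses so far. Put $u_i=|\Pi_{W_i}\nu_i|^2$ and $u_0=1$. After a query $x$ has been added to these spans,
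$$|F^i(x)|^2\ge s_{i-1}^2(1-u_i).\tag{13}$$

Lipschitz continuity gives $s_i\ge\gamma s_{i-1}-|F^i(x)|$. Therefore $s_{N-1}+\sum_{i<N}|F^i(x)|\ge\gamma^{N-1}\ge1/2$. If $u_N\le3/4$ at the output, then (13) gives $|F^N(\hat x)|\ge s_{N-1}/2$, and so
$$|F(\hat x)|\ge\frac1{\sqrt N}\sum_i|F^i(\hat x)|\ge\frac1{4\sqrt N}.\tag{14}$$

**The noise.** We use one of two oracles, with fresh randomness at every query.

- *Erasures, if $p<2$ or $\sigma<2$.* Return $ZF(x)/\pi$, where $Z$ is Bernoulli with mean $\pi$. Take $\pi=1$ if $\sigma<2$. Otherwise take $\pi=(\sigma/2)^{-p/(p-1)}$, so that $\|Z/\pi-1\|_p\le\sigma/2+1\le\sigma$.
- *Gaussian noise, if $p\ge2$ and $\sigma\ge2$.* In block $i$, return $F^i(x)+\tau w_iG_i$. Here the $G_i\sim\mathcal N(0,I_d/d)$ are independent, $\tau^2=\sigma^2/(2p)$, and $w_i^2=|F^i(x)|^2+|F^{i-1}(x)|^2$ with $F^0=0$. Since $\|G_i\|_p^2\le p$, the triangle inequality in $L^{p/2}$ gives $\|\zeta\|_p^2\le p\tau^2\sum_iw_i^2\le\sigma^2|F(x)|^2$.

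Both satisfy Assumption 1.

**Symmetry.** Let $\Gamma$ be the group of blockwise orthogonal maps that fix every $W_i$ pointwise. We claim that the conditional law of $\nu=(\nu_i)_i$ given the history is $\Gamma$-invariant.

This holds initially. A query is determined by the history and only shrinks $\Gamma$. Once $\Gamma$ fixes the query, the joint law of $\nu$ and the response $o$ is $\Gamma$-invariant under either oracle. Draw $O$ uniformly from the stabilizer of $o$. The pair $(O\nu,o)$ also has an invariant law, and it lies in the orbit of $(\nu,o)$. An invariant law for a compact group is determined by the law of the orbit, so the two pairs have the same law. This proves the claim by induction.

Take $d\ge4T+8$. By the claim, adding a query increases each $u_i$ by at most $1/(d-\dim W_i)\le2/d$ in expectation.

**Erasures.** Set $N=\lfloor4\pi T\rfloor+1$. For large $d$, Markov's inequality shows that, with probability at least $3/4$, the total increase of every $u_i$ caused by queries is at most $\varepsilon^2$.

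On this event, suppose no response has yet enlarged $W_i$. Then $u_i\le\varepsilon^2$, so the current query has $s_i=0$ and $F^{i+1}(x)=x^{i+1}\in W_{i+1}$. By induction, after $l$ unerased responses, only $W_1,\dots,W_l$ can have been enlarged by responses.

With probability at least $3/4$, fewer than $N$ responses are unerased. Thus $u_N\le\varepsilon^2\le3/4$ at the output with probability at least $1/2$.

**Gaussian noise.** We first show that, after each query,
$$s_{i-1}^2(1-u_i)\le u_{i-1}w_i^2.\tag{15}$$
For $i=1$, this is (13). For $i\ge2$, put $a=\langle x^{i-1},\nu_{i-1}\rangle$. Then
$$s_{i-1}^2\le a^2\le u_{i-1}|x^{i-1}|^2,\qquad|F^{i-1}(x)|^2\ge|x^{i-1}|^2-a^2.$$
These imply $u_{i-1}|F^{i-1}(x)|^2\ge(1-u_{i-1})s_{i-1}^2$. Adding $u_{i-1}$ times (13) proves (15).

Now condition on $\nu$ and the history. If $w_i=0$ or $u_i=1$, the response does not increase $u_i$. Otherwise, project its $i$-th block onto $W_i^\perp$ and divide by $\tau w_i$. The component of the result along $\Pi_{W_i^\perp}\nu_i$ is
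$$Y\sim\mathcal N\Big(-\frac{s_{i-1}\sqrt{1-u_i}}{\tau w_i},\ \frac1d\Big).$$
The remainder has squared norm $\chi$, independent of $Y$, where $d\chi$ is chi-squared with $d-\dim W_i-1$ degrees of freedom. In particular, $\mathbb E[1/\chi]\le2$. The increase of $u_i$ equals
$$(1-u_i)\frac{Y^2}{Y^2+\chi}\le\frac{Y^2}\chi.$$
By (15), its conditional expectation is at most $\lambda u_{i-1}+2/d$, where $\lambda=2/\tau^2=4p/\sigma^2$.

Let $U_i(t)$ be the expectation of $u_i$ just after query $t$. For $i\ge1$ we have shown
$$U_0(t)=1,\qquad U_i(1)\le2/d,\qquad U_i(t+1)\le U_i(t)+\lambda U_{i-1}(t)+4/d.$$
Induction with Pascal's rule gives
$$U_N(T+1)\le\binom TN\lambda^N+\frac{4(T+1)(1+\lambda)^T}d.$$
Set $N=\lceil4e\lambda T\rceil$. The first term is at most $(e\lambda T/N)^N\le1/4$, and the second is at most $1/8$ for large $d$. By Markov's inequality, $u_N\le3/4$ at the output with probability at least $1/2$.

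**Rescaling.** In both cases $N\le1+C''_pT/\rho$ for a constant $C''_p$, and (14) holds with probability at least $1/2$. Averaging over the algorithm's seed and $\nu$ gives a fixed $\nu$ with this property.

The same argument applies to the rescaled operator $\frac{LD}{2\sqrt N}F(\sqrt N x/D)$, with the noise scaled accordingly. This operator is $L$-Lipschitz and has an equilibrium of norm at most $D$. Bound (14) becomes $LD/(8N)\ge c_pLD\min\{1,\rho/T\}$. ∎

## B Connections to Other Methods

**Proximal terms.** Coupling an iterate to a moving average appears in elastic averaging SGD (Zhang et al., 2015), and Alcala et al. (2023) study a moving anchor for minimax problems. Aggregated momentum (Lucas et al., 2019) combines several time scales to damp oscillations. Recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024) adds proximal terms of geometrically increasing strength to produce one good output. In `AnchorBank`, the terms act together throughout the run, which allows Lemma 9 to control every played action.

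**Proof techniques.** The deterministic part of Lemma 7 is the hybrid proximal extragradient estimate of Solodov & Svaiter (1999), applied with a moving comparator. Bounding a last iterate through nested windows follows Shamir & Zhang (2013). Their argument uses function values, and Lemma 8 supplies the substitute needed for games. The hard game is a variant of the shift construction for fixed-point problems (Park & Ryu, 2022). We combine it with hidden random directions (Woodworth & Srebro, 2016) and, in the erasure case, probabilistic zero-chains (Arjevani et al., 2023). The Gaussian case rests on inequality (15).
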